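# The Maximal Number of Stimulus-Induced Transitions between Synchronous and Asynchronous States in an Asymmetric Neural Network Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A constant stimulus can move a noisy network of binary neurons from a synchronous to an asynchronous stationary regime. In this article we ask how many times this can happen as the stimulus increases. We consider $N$ synchronously updated neurons with arbitrary weights and independent Gaussian noise. Along a line in stimulus space the noise-free network has at most $N2^N$ bifurcation points. We prove that the maximal number of transitions of the noisy network is instead $2^{\Theta(N^2)}$. The upper bound holds at every positive noise intensity, for the mean firing rates and for the correlations of every order among membrane potentials or firing rates. The lower bound is attained by networks whose neurons all receive the same stimulus and the same noise intensity, in a range of stimuli that contains no bifurcation of the noise-free dynamics. These networks have very large weights, very weak noise and very long relaxation times. The result depends on the shape of the noise: with logistic noise of common intensity and a common stimulus, a mean firing rate makes only $O(N2^N)$ transitions.

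## 1 Introduction

The response of a neural network to its input is usually summarized by a bifurcation diagram, computed without noise. Fasoli, Cattani and Panzeri [1] derived such diagrams for finite networks of binary neurons with asymmetric weights, and algorithms for general topologies followed in [2]. For the noisy network, [1] also gives exact formulas for the stationary distribution and for the correlations of all orders. An example with four neurons shows there that the stimulus switches the activity between synchronous and asynchronous regimes.

This suggests a question that, to our knowledge, has not been considered. How many such switches can $N$ neurons produce, and does the bifurcation diagram control their number? Weak noise selects among coexisting attractors, and it is well known that the selected attractor may change without any bifurcation [3]. We ask how often it can change.

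Two lines of earlier work are close to this problem. Floyd et al. [4] studied Markov jump processes in which an input drives $M$ edges through the same exponential factor. Stationary probabilities are then rational functions, with at most $2M-1$ turning points. In combinatorial optimization, the length of a shortest path in a graph with $S$ vertices, whose arc costs are affine in a parameter, has at most $S^{O(\log S)}$ breakpoints [5], and this order is attained [6, 7, 8].

Neither result settles our question. Gaussian transition probabilities do not have the rational form used in [4]. Optimization describes only the leading exponential order of a stationary probability, while at positive noise a doubly exponential number of terms contributes to it. Moreover, the graphs of [6, 7, 8] have freely chosen arcs, whereas all the $4^N$ transition probabilities of a network are fixed by $O(N^2)$ parameters.

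We describe the model in Sec. (2). In SubSec. (3.1) we bound the number of switches by $2^{O(N^2)}$, uniformly in all the parameters. In SubSec. (3.2) we show that $2^{\Omega(N^2)}$ switches can occur while the noise-free dynamics does not change. In SubSec. (3.3) we give two settings in which the firing rates switch only $2^{O(N)}$ times. We discuss the results in Sec. (4). All the proofs are in the Supplementary Materials.

## 2 Materials and Methods

We study the model of [1], with its normalization factors absorbed into the weights:

$$V_i(t+1)=\sum_{j=1}^{N}J_{ij}\nu_j(t)+I_i+\sigma_i\mathcal B_i(t),\qquad i=1,\dots,N. \tag{1}$$

The firing rate $\nu_j(t)$ is $1$ if the membrane potential $V_j(t)$ exceeds the threshold $\theta_j$, and $0$ otherwise. The $\mathcal B_i(t)$ are independent standard Gaussian variables, $\sigma_i>0$, and $N\ge2$. The stimuli are constant in time and lie on a line, $I_i=I_i^0+c_i\lambda$ with $\lambda\in\mathbb R$. We speak of a *common stimulus* when $I_i=\lambda$ for all $i$.

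The firing rates form a Markov chain on the $S=2^N$ states $x\in\{0,1\}^N$, with transition probabilities

$$P_{xy}=\prod_{i}\Phi\big((2y_i-1)\zeta_{i,x}\big),\qquad \zeta_{i,x}(\lambda)=\frac{\sum_jJ_{ij}x_j+I_i-\theta_i}{\sigma_i}, \tag{2}$$

where $\Phi$ is the standard Gaussian distribution function. We call $F_x(\lambda)$ its unique stationary distribution. All the statistics below refer to the stationary regime. The noise-free dynamics depends only on the signs of the $\zeta_{i,x}$, so it changes at no more than $N2^N$ values of $\lambda$.

As in [1], the correlation of order $n\geq2$ is

$$\mathrm{Corr}_n(X_1,\dots,X_n)=\frac{\mathbb E\prod_k(X_k-\mathbb EX_k)}{\prod_k\big(\mathbb E|X_k-\mathbb EX_k|^n\big)^{1/n}}. \tag{3}$$

The $X_k$ are either the potentials or the firing rates of $n$ distinct neurons at the same time.

A *switch* of a statistic $f(\lambda)$ is a passage from $f\le1/3$ to $f\ge2/3$, or back. The number of switches is at most three times the total variation $\mathrm{TV}(f)=\int_{\mathbb R}|f'|\,d\lambda$.

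## 3 Results

### 3.1 An Upper Bound for Arbitrary Noise Intensity

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every network (1) and every line of stimuli, the total variation of each of the following functions of $\lambda$ is at most $2^{CN^2}$:*

- *the stationary probability of any set of states, and in particular any mean firing rate;*
- *any correlation $\mathrm{Corr}_n$ among membrane potentials;*
- *any correlation $\mathrm{Corr}_n$ among firing rates.*

We prove this in Sec. (S1). No lower bound on the denominator of Eq. (3) is needed, so the theorem also covers correlations among neurons that almost never fire.

### 3.2 Networks that Attain the Bound

For an integer $m\ge2$ we consider the equally spaced stimuli

$$\lambda_z=\left(z+\tfrac12\right)2^{-m^2},\qquad z=0,\dots,2^{m^2}-1.$$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. For all $m\ge2$ and $N\ge C_0m$ there is a network (1) of $N$ neurons, without self-connections, with a common stimulus and a common noise intensity $\sigma>0$, such that:*

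*(a) The noise-free map of $\{0,1\}^N$ is the same for all $\lambda\in(0,1)$.*

*(b) There is a set of at least $N/2$ neurons in which, at $\lambda=\lambda_z$, every correlation $\mathrm{Corr}_n$ of the potentials and of the firing rates exceeds $1-2^{-m}$ if $z$ is odd, and has modulus less than $2^{-m}$ if $z$ is even.*

*(c) There is a neuron whose mean firing rate at $\lambda_z$ exceeds $1-2^{-m}$ if $z$ is odd, and is less than $2^{-m}$ if $z$ is even.*

Taking $m=\lfloor N/C_0\rfloor$, we obtain the answer to our question.

**Corollary 3.** *Over all networks (1) of size $N$ and all lines of stimuli, the maximal number of switches of a correlation is $2^{\Theta(N^2)}$. The same holds for a mean firing rate.*

The network, constructed in Sec. (S2), repeatedly guesses a long sequence of integers and tests the guess against rare fluctuations of the noise. The guess most likely to pass spells out the first $m^2$ binary digits of the stimulus, although the network never holds more than $O(m)$ bits. Since all these digits are accessible, the arrangement of the synchronous regimes can be programmed.

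**Corollary 4.** *Let $\mathcal L$ be a set of binary words decided by a Turing machine with read-only input and work space $O(\sqrt l)$ on words of length $l$. Theorem 2 remains true, with $C_0$ depending on $\mathcal L$, if "$z$ is odd" is replaced by "the $m^2$-digit binary word of $z$ belongs to $\mathcal L$", and "$z$ is even" by its negation.*

### 3.3 Logistic Noise and Fast Relaxation

Replacing $\Phi(\zeta)$ by $1/(1+e^{-\zeta})$ in Eq. (2) gives Little's model [9]. Part (a) below uses the rational-function argument of [4].

**Proposition 5.**

*(a) With logistic noise, equal $\sigma_i$ and a common stimulus, every mean firing rate has total variation at most $N2^N$. Some such networks make $2^N-1$ switches.*

*(b) In the Gaussian model, suppose that for every $\lambda$ any two rows of $P^\tau$ are at total variation distance at most $1/2$. Then every mean firing rate has total variation at most $4\tau N2^N$.*

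The proof is in Sec. (S3).

## 4 Discussion

We found that the stationary response of a finite noisy network can be much more intricate than its bifurcation diagram. On an interval where every noise-free attractor and every basin is fixed, the number of alternations between synchrony and asynchrony can exceed any fixed power of the number of states. Theorem 1 shows that the exponent $N^2$ cannot be increased, at any noise intensity.

Gaussian and logistic noise are often treated as interchangeable, because their distribution functions are numerically close. With a common stimulus and a common intensity, they allow respectively $2^{\Theta(N^2)}$ and $2^{\Theta(N)}$ switches of a firing rate. The reason is that a Gaussian fluctuation of size $h+\lambda$ has exponential cost $(h+\lambda)^2/2\sigma^2$. The cross term $h\lambda$ lets a synaptic weight multiply the stimulus. For logistic noise the cost is $(h+\lambda)/\sigma$, which has no such term.

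These are extremal results, and they do not describe typical networks. By Proposition 5(b), the networks of Theorem 2 with $m$ proportional to $N$ must have relaxation time $2^{\Omega(N^2)}$ for some stimuli. We have not determined the best constant in front of $N^2$.

---

# Supplementary Materials

## Structure of the Supplementary Materials

In Sec. (S1) we prove Theorem 1. In Sec. (S2) we prove Theorem 2 and Corollary 4, and in Sec. (S3) we prove Proposition 5. Auxiliary notation is local to each section.

An *arborescence* rooted at $r$ is a spanning tree whose arcs are directed towards $r$. We use the Markov chain tree theorem [3, Ch. 6]: the stationary distribution of a finite irreducible chain is

$$F_r=\frac{Z_r}{\sum_xZ_x},\qquad Z_r=\sum_{T\text{ rooted at }r}\ \prod_{(x,y)\in T}P_{xy}. \tag{S1}$$

The same formula holds in continuous time, with rates in place of probabilities.

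## S1 The Upper Bound

We call a quantity *moderate* if it is at most $2^{CN^2}$ for an absolute constant $C$. The plan is to write $\log Z_r$ as a function with a moderate number of monotone pieces, plus a remainder of moderate variation.

### S1.1 Approximation of the Transition Probabilities

Let $\psi(\zeta)=0$ for $\zeta\ge-1$, and $\psi(\zeta)=(1-\zeta^2)/2-\log|\zeta|$ for $\zeta\le-1$. The standard inequalities

$$u\le\Phi'(u)/\Phi(-u)\le u+1/u,\qquad u>0,$$

show that $\log\Phi-\psi$ decreases on $(-\infty,-1]$, from $-\frac12\log(2\pi e)$ to $\log\Phi(-1)>-2$. On $[-1,\infty)$ it increases to $0$. Therefore

$$\log P_{xy}=a_{xy}+\varepsilon_{xy},\qquad a_{xy}=\sum_i\psi\big((2y_i-1)\zeta_{i,x}\big)\le0,$$

where $-2N\le\varepsilon_{xy}\le0$ and $\mathrm{TV}(\varepsilon_{xy})\le4N$.

Let $\mathcal U$ be the linear span of the constants and the $2NS$ functions $\psi(\pm\zeta_{i,x}(\lambda))$. Cut $\mathbb R$ at the points where a nonconstant $\zeta_{i,x}$ equals $\pm1$. On each part, the derivative of any $g\in\mathcal U$ is a rational function whose numerator has degree at most $2NS+1$. Hence $g$ has at most $\kappa=(2NS+2)^2$ monotone pieces. Its sign ($-$, $0$ or $+$) is constant on each of at most $3\kappa$ intervals, where points count as intervals.

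We call a continuous function *tame* if $\mathbb R$ splits into a moderate number of intervals, on each of which it agrees with an element of $\mathcal U$. A linear combination of boundedly many tame functions is tame. A tame function $g$ has a moderate number $Q$ of monotone pieces. Changing variables on each piece gives, for $\Lambda\geq 0$ and $\gamma>0$,

$$\int_{\mathbb R}\min\big(1,e^{\gamma(\Lambda-|g|)}\big)\,|g'|\,d\lambda\le2Q\,(\Lambda+1/\gamma). \tag{S2}$$

### S1.2 The Dominant Arborescence

Write $a(T)=\sum_{e\in T}a_e$, and let $\varphi_r$ be the maximum of $a(T)$ over the arborescences rooted at $r$.

**Lemma S1.** *The function $\varphi_r$ is tame.*

The proof uses Lovász's idea of computing optimal arborescences through shortest paths [10]. We interleave it with repeated squaring, and count outcomes round by round in the spirit of [5, 11].

*Proof.* Give the arc $(x,y)$ the cost $-a_{xy}\ge0$. We will add further arcs of nonnegative cost, allowing parallel arcs. Let $W$ be the least cost of a set of arcs through which every vertex reaches $r$. It is attained by an arborescence, so initially $W=-\varphi_r$. A *basin* is a set $B$ with a *centre* $v\in B$ that every vertex of $B$ reaches at zero cost.

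*A reduction.* Let $B$ be a basin with $r\notin B$. For each $w\notin B$, suppose that $D(v,w)$ is the cost of some walk from $v$ to $w$, and that

$$D(v,w)\le\text{the cost of every simple path from }v\text{ to }w\text{ whose other vertices lie in }B. \tag{S3}$$

Put $\delta=\min_{w\notin B}D(v,w)$, and add arcs $(v,w)$ of cost $D(v,w)-\delta$ for all $w\notin B$. We claim that $W$ decreases by exactly $\delta$.

In an old optimal arborescence, follow the path from $v$ to its first vertex $w\notin B$. Replace this path by the new arc $(v,w)$, and add all the arcs of zero cost. Every vertex still reaches $r$, and by (S3) we have saved at least $\delta$. Conversely, an arborescence contains at most one new arc, which can be replaced by an old walk at extra cost $\delta$. This proves the claim.

*An algorithm.* We run phases $k=0,\dots,N-1$. At the start of phase $k$ the vertices are partitioned into basins. One has centre $r$, and all the others have at least $2^k$ vertices. Initially the basins are singletons.

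We also keep a matrix $D$ with zero diagonal. Each entry is the cost of a walk, and is at most the cost of any arc with the same ends. Initially $D$ is the cost matrix. In phase $k$, call a basin *small* if it does not contain $r$ and has fewer than $2^{k+1}$ vertices. The phase has four steps.

1. Square $D$ five times in the $(\min,+)$ algebra.
2. Apply the reduction to each small basin in turn. The new arcs have *generation* $k$.
3. Lower the entries of $D$ to the costs of the new arcs, where these are smaller.
4. For each small basin choose one new arc of zero cost. Merge the basins connected by the chosen arcs.

In each merged group, the chosen arcs lead either to a single basin that is not small, or to a cycle of at least two small basins. So the group is a basin, and it has centre $r$ or at least $2^{k+1}$ vertices. After the last phase only the basin of $r$ remains, and $W=0$. Thus $-\varphi_r$ is the sum of all the numbers $\delta$.

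*Verification of (S3).* Let $B$ be small in phase $k$, and let $\Gamma$ be a path as in (S3). It has fewer than $2^{k+1}$ arcs, none of generation $k$. Its arcs of generation $j$ start at the centres of distinct phase-$j$ basins inside $B$, so there are at most $2^{k+1-j}$ of them. Hence the number $g_j$ of its arcs of generation at least $j$ is less than $2^{k+2-j}$.

Call a segment of $\Gamma$ *covered* if its cost is at least the current entry of $D$ for its ends. Step 1 covers every concatenation of at most 32 covered segments. We claim that after step 1 of phase $j\le k$, the path can be cut into at most $2^{k+4-j}$ segments, each of which is covered or is a single arc of generation at least $j$.

For $j=0$ we use single arcs. Assume the claim for $j-1$. After step 3 of that phase all the segments are covered, except for at most $g_j$ single arcs. The covered segments form at most $g_j+1$ runs. Grouping each run in blocks of 32 leaves at most

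$$2g_j+1+2^{k+5-j}/32\le2^{k+4-j}$$

segments, as claimed.

For $k\ge1$, at the end of phase $k-1$ the path therefore consists of at most 32 covered segments. Step 1 of phase $k$ covers it, which is (S3). For $k=0$ the path is a single original arc.

*Counting.* Break all ties by a fixed order. The algorithm has $7N$ rounds of comparisons, namely five squarings and steps 2 and 3 in each phase. The outcome of a round is determined by the signs of at most $S^4$ linear combinations of numbers already computed. On an interval where all earlier outcomes are constant, these combinations agree with elements of $\mathcal U$. The round thus splits the interval into at most $3\kappa S^4$ parts. In total there are at most $(3\kappa S^4)^{7N}=2^{O(N^2)}$ intervals. Finally, $\varphi_r$ is continuous, being a maximum of finitely many continuous functions. ∎

### S1.3 The Contribution of All the Other Arborescences

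Arborescences that are never optimal could still make $Z_r$ oscillate, and their number is doubly exponential in $N$. We show that their joint effect is controlled by only $S^4$ tame functions.

**Lemma S2.** *The remainder $\chi_r=\log Z_r-\varphi_r$ satisfies $|\chi_r|\le2NS$ and has moderate total variation.*

*Proof.* There are at most $S^S\le e^{NS}$ arborescences rooted at $r$, and $-2NS\le\sum_{e\in T}\varepsilon_e\le0$ for each of them. This gives the first assertion.

*Balanced weights.* Define the tame functions $f_{xy}=\varphi_x+a_{xy}$, and fix $\lambda$. For every nonempty proper set $A$ of states,

$$\max_{x\in A,\,y\notin A}f_{xy}=\max_{x\notin A,\,y\in A}f_{xy}. \tag{S4}$$

To see this, apply Eq. (S1) to the continuous-time chain with rates $e^{\beta a_{xy}}$. Equate the stationary fluxes out of and into $A$, take $\beta^{-1}\log$, and let $\beta\to\infty$. Weights satisfying (S4) are called max-balanced [12].

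Let $G_s$ be the graph of the arcs with $f\ge s$. If $(x,y)\in G_s$, then $y$ reaches $x$ in $G_s$, since otherwise the set reachable from $y$ would violate (S4). So the connected components of $G_s$ are strongly connected.

*An arborescence that dominates arc by arc.* We show that every component of $G_s$ has an arborescence in $G_s$, with any prescribed root, whose arcs in $G_{s'}$ connect each component of $G_{s'}$ inside it, for every $s'\ge s$. We use descending induction over the values $s$ of $f$, starting from singletons. Contract the components of the preceding level. The resulting graph is strongly connected, so it has an arborescence directed to the component of the prescribed root. Inside each contracted component use the inductive hypothesis, taking as root the tail of its outgoing arc, or the prescribed root.

At the lowest level we obtain an arborescence $T^*$ rooted at $r$, which has as many arcs in each $G_s$ as any forest can have. Let $T$ be any arborescence rooted at $r$. Sort the arcs of $T$ and of $T^*$ by decreasing $f$, and pair the $j$th arcs $e_j$ and $e_j^*$. Then $f_{e_j}\le f_{e_j^*}$ at the given $\lambda$.

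Each $x\ne r$ is the tail of exactly one arc of each tree. Hence, as an identity between functions of the stimulus,

$$a(T)-a(T^*)=\sum_j\big(f_{e_j}-f_{e_j^*}\big). \tag{S5}$$

In particular $a(T^*)=\varphi_r$ at the given $\lambda$.

*The derivative.* Outside a finite set of $\lambda$, all the functions involved are differentiable. There $\varphi_r'=a(T^*)'$, because $\varphi_r-a(T^*)$ has a minimum at $\lambda$. Choose $T$ at random with probability $\prod_{e\in T}P_e/Z_r$, which is at most $e^{2NS+a(T)-\varphi_r}$. Then

$$\chi_r'=\mathbb E\Big[\big(a(T)-a(T^*)\big)'+\sum_{e\in T}\varepsilon_e'\Big].$$

All the terms in (S5) are nonpositive. So if $T$ pairs $e$ with $e^*$, then $a(T)-\varphi_r\le-|f_e-f_{e^*}|$. This event therefore has probability at most $\min(1,e^{3NS-|f_e-f_{e^*}|})$. It follows that

$$|\chi_r'|\le\sum_e|\varepsilon_e'|+\sum_{e,e^*}\min\big(1,e^{3NS-|f_e-f_{e^*}|}\big)\,\big|(f_e-f_{e^*})'\big|,$$

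where the last sum runs over all pairs of arcs. The right-hand side no longer refers to $T^*$, and its integral is moderate by (S2). ∎

### S1.4 Probabilities and Correlations

**Lemma S3.** *Let $w_{xy}\ge0$ be constants, not all zero, and put*

$$\alpha_{xy}=\frac{w_{xy}F_xF_y}{\sum_{x',y'}w_{x'y'}F_{x'}F_{y'}}.$$

*For $0<\gamma\le1$, the functions $F_x^\gamma$ and $\alpha_{xy}^\gamma$ have moderate total variation, uniformly in $w$ and $\gamma$.*

*Proof.* Discard the indices with $w_{xy}=0$. Both families then have the form $p_u=e^{g_u}/\sum_ve^{g_v}$, with at most $S^2$ indices. By Lemmas S1 and S2, each difference $g_u-g_v$ equals $g+\chi$, where $g$ is tame, $|\chi|\le8NS$, and $\mathrm{TV}(\chi)$ is moderate. We have

$$|(p_u^\gamma)'|\le\gamma\sum_vp_u^\gamma p_v\,|(g_u-g_v)'|,\qquad p_u^\gamma p_v\le e^{-\gamma|g_u-g_v|}\le\min\big(1,e^{\gamma(8NS-|g|)}\big).$$

The result follows by integrating and using (S2). ∎

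*Proof of Theorem 1.* The statement about probabilities is the case $\gamma=1$ of Lemma S3.

For the correlations, write the variables in Eq. (3), up to deterministic shifts, as $X_k=h_k(x)+s_k\xi_k$. Here $x$ has law $F$, and the $\xi_k$ are independent standard Gaussians, independent of $x$. For the firing rate of neuron $i$ we take $h_k(x)=x_i$ and $s_k=0$. For its potential we take $h_k(x)=\sum_jJ_{ij}x_j$ and $s_k=\sigma_i$, with $x$ the previous state. In both cases $h_k$ and $s_k$ do not depend on $\lambda$.

Fix $k$ and omit it from the notation. Put

$$\Delta_{xy}=h(x)-h(y)+s\xi,\qquad w_{xy}=\mathbb E_\xi|\Delta_{xy}|^n,\qquad M=\sum_{x,y}w_{xy}F_xF_y>0.$$

The centred variable is $Y=X-\mathbb EX=\sum_yF_y\Delta_{xy}$. Consider

$$U(x,\xi)=\Big(\frac{F_x}{M}\Big)^{1/n}Y=\sum_{y:\,w_{xy}>0}F_y^{1-1/n}\,\alpha_{xy}^{1/n}\,\frac{\Delta_{xy}}{w_{xy}^{1/n}}$$

as an element of $L^n$ for the product of counting measure in $x$ and Gaussian measure. It is a combination of at most $S^2$ fixed unit vectors. By Lemma S3 the coefficients have moderate variation, so the curve $\lambda\mapsto U$ has moderate length.

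Moreover, $M^{1/n}$ is the $L^n$ norm of $Y-(h(y)-\mathbb Eh)$, with $y$ an independent copy of $x$. The triangle and Jensen inequalities give $M^{1/n}\le2(\mathbb E|Y|^n)^{1/n}$, that is, $\|U\|\ge1/2$. Hence the curve $U/\|U\|$ is at most four times as long as the curve $U$. Finally,

$$\mathrm{Corr}_n=\int\prod_{k=1}^n\frac{U_k}{\|U_k\|}.$$

By Hölder's inequality, its total variation is at most the sum of the lengths of these $n\le N$ normalized curves. ∎

## S2 The Lower Bound

### S2.1 A Cost Function that Extracts the Digits of the Stimulus

The following cost function is a variant of the recursive construction of Carstensen [6] and of Mulmuley and Shah [7]; see also [8]. We need a form that uses only $O(m^2)$ distinct coefficients and can be evaluated with $O(m)$ bits of memory.

Let $b=2^m$, and let $d_1,\dots,d_m$ be the first digits of $\lambda=\lambda_z$ in base $b$. A *guess* is a sequence $r=(r_1,\dots,r_{b-1})$ with entries in $\{0,\dots,b-1\}$. Put $s_t=r_1+\dots+r_t$ and $s_0=0$. The index $t$ has *level* $k(t)=k$ if it is an odd multiple of $2^{k-1}$. For such $t$, put $a=t-2^{k-1}$ and

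$$E_t=\frac{r_t(r_t+1)}2-b^k\lambda\,(s_t-s_a)+\sum_{j=1}^{k-1}b^{k-j}\big(s_{t+2^{j-1}}\,r_{t+2^{j-1}}-s_{a+2^{j-1}}\,r_{a+2^{j-1}}\big).$$

The cost of the guess is $E(r)=\sum_tK^{m+1-k(t)}E_t$.

**Lemma S4.** *If $K$ is large enough, depending on $m$, then at every $\lambda_z$ the guess $r_t^*=d_{k(t)}$ satisfies $E(r)\ge E(r^*)+4$ for all $r\ne r^*$.*

*Proof.* Let $t$ have level $k$, and suppose that $r$ agrees with $r^*$ on all the lower levels. For $0<u<2^{k-1}$, the indices $u$, $a+u$ and $t+u$ have the same level, which is less than $k$. Therefore

$$s_{t+u}-s_{a+u}=s_t-s_a=r_t+C_k,\qquad C_k=\sum_{0<u'<2^{k-1}}d_{k(u')}.$$

Also $r_{t+2^{j-1}}=r_{a+2^{j-1}}=d_j$ for $j<k$. Hence

$$E_t=\frac{r_t(r_t+1)}2-(r_t+C_k)\,y_k,\qquad y_k=b^k\lambda-\sum_{j<k}b^{k-j}d_j\in(d_k,d_k+1).$$

Raising $r_t$ from $i-1$ to $i$ changes this expression by $i-y_k$. Its unique minimizer is thus $r_t=d_k$.

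Now let $k$ be the lowest level on which $r$ and $r^*$ differ. The lower levels contribute equally to $E(r)$ and $E(r^*)$, and level $k$ contributes strictly more to $E(r)$. So $E(r)-E(r^*)$ is a polynomial in $K$ of degree $m+1-k\ge1$, with positive leading coefficient. There are finitely many $r$ and $z$, so a single large $K$ works for all of them. ∎

Collecting the terms that contain the same index $u$ gives

$$E(r)=\sum_{u=1}^{b-1}\sum_{k=1}^m\sum_{j=0}^k\mu_{kj}(u,s_u,r_u)\,\tau_{kj}(\lambda). \tag{S6}$$

Here $\tau_{k0}=K^{m+1-k}b^k\lambda$, and $\tau_{kj}=K^{m+1-k}b^{k-j}$ for $j\ge1$. With brackets denoting indicators of congruences modulo $2^k$,

$$\begin{aligned}
\mu_{k0}&=\big([u\equiv0]-[u\equiv2^{k-1}]\big)\,s_u,\\
\mu_{kj}&=\big([u\equiv2^{k-1}+2^{j-1}]-[u\equiv2^{j-1}]\big)\,s_ur_u\qquad(0<j<k),\\
\mu_{kk}&=[u\equiv2^{k-1}]\;r_u(r_u+1)/2.
\end{aligned}$$

These are integers of modulus less than $b^3$.

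### S2.2 Realization of the Cost through the Noise

We introduce $2m$ *selector* neurons $(k,\epsilon)$, with $1\le k\le m$ and $\epsilon=\pm1$. We also introduce pairs of *sensor* neurons $j^+,j^-$ for $0\le j\le m$, all with threshold $0$.

For $j\le k$, write $\epsilon\tau_{kj}/2=\alpha+\beta\lambda$ and put

$$h^\pm=\sqrt{A+\alpha-\beta^2/4}\ \pm\ \beta/2.$$

The single constant $A$ is chosen so large that all these numbers are at least $2$. The selector $(k,\epsilon)$ projects to $j^+$ with weight $h^+$, and to $j^-$ with weight $-h^-$. The sensors receive no other connections.

The *test* $(k,j,\epsilon)$ activates only the selector $(k,\epsilon)$. It passes if $j^+$ is silent and $j^-$ fires. As $\sigma\to0$, this has probability

$$\Phi\Big(-\frac{h^++\lambda}\sigma\Big)\,\Phi\Big(-\frac{h^--\lambda}\sigma\Big)=\exp\Big(-\frac{A+\lambda^2+\epsilon\tau_{kj}/2+o(1)}{\sigma^2}\Big). \tag{S7}$$

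Random bits come from one more pair of sensors, with threshold $0$ and no incoming connections. Following von Neumann [13], a toss is valid if exactly one of the two fires, and its value records which one. The two values have the same positive probability.

A *trial* does the following for $u=1,\dots,b-1$. It draws $r_u$ with $m$ tosses and updates $s_u$. Then, for every $(k,j)$, it performs $b^3+\mu_{kj}$ tests $(k,j,+1)$ and $b^3-\mu_{kj}$ tests $(k,j,-1)$. The trial *succeeds* if all the tosses are valid and all the tests pass. Its *output* is the parity of $r_{b/2}$.

The numbers of tosses and tests do not depend on the guess. By (S6) and (S7), the probability of succeeding with the guess $r$ is therefore a factor independent of $r$, multiplied by $\exp(-(E(r)+o(1))/\sigma^2)$. Moreover, $r^*_{b/2}=d_m$ has the parity of $z$. By Lemma S4, for all small $\sigma$ and all $z$,

$$\Pr\big(\text{output}\ne z\bmod2\ \big|\ \text{success}\big)\le e^{-3/\sigma^2}. \tag{S8}$$

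### S2.3 Construction of the Network

A trial stores only $u$, $r_u$, $s_u$, the output and a bounded number of other $O(m)$-bit integers. It can thus be run by a fixed one-tape Turing machine, given $m$ in unary, on $O(m)$ cells and in $2^{O(m)}$ steps. The selectors are bits of a dedicated track of the tape. Each pair of sensors is attached to one cell, where the head can read it. The machine halts with its result in the first cell.

The *controller* consists of three parts:

- the configuration of the machine, with $O(1)$ bits per cell, the internal state being stored at the position of the head;
- a counter of $\ell=O(m)$ bits, where $\ell\ge m+2$ and $2^\ell$ exceeds the running time;
- one *memory bit*.

Each update increases the counter by one modulo $2^\ell$. If the counter is nonzero, the machine makes one step, or stays still if it has halted. This is a local rule, which we extend arbitrarily to invalid local patterns. If the counter is zero, the tape is reset to its initial configuration. In that same update, if the first cell reported a success, its output is copied to the memory bit.

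This update is computed by a circuit of constant depth with $O(m)$ AND, OR and NOT gates of unbounded fan-in. Indeed, each cell depends on $O(1)$ bits besides the reset signal, and a bit of the counter flips exactly when all the lower bits are $1$.

By inserting copy gates we arrange the circuit in a constant number $D\ge2$ of layers, each fed only by the preceding one. The controller is layer $0$, the sensors are in layer $1$, and layer $D$ is identified with layer $0$. We add to layer $1$ a gate $Y$, which fires if the memory bit is $1$ and the counter is zero.

Every gate is a threshold function. We realize it by a neuron whose noise-free potential differs from its threshold by at least $L$, with the correct sign, for all binary inputs and all $\lambda\in[0,1]$. This holds after scaling its weights and threshold.

So far we have used $O(m)$ neurons, hence at most $N/2$ for a suitable $C_0$. All the remaining neurons are *readouts*. Each has threshold $2$ and receives one connection, of weight $3$, from $Y$. There are no self-connections.

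### S2.4 Stationary Statistics

*Proof of Theorem 2.* Let $\lambda\in(0,1)$ and remove the noise. Each gate computes its Boolean function, and each readout copies $Y$. The sensor $j^-$ fires exactly when none of its selectors is active, and the other sensors always fire. None of this depends on $\lambda$, which proves (a).

Now fix $\sigma>0$ and $\lambda=\lambda_z$. Layer $0$, observed every $D$ steps, is a Markov chain, and the corresponding marginal of $F$ is stationary for it. As $L\to\infty$, its transition matrix converges to that of the controller with error-free gates. Every limit point of the marginals is therefore stationary for this ideal chain.

In a stationary ideal chain the counter is uniform. After the first reset, its successive cycles run independent trials with positive probability of success. The memory bit is eventually the output of the last successful trial. Hence, independently of the counter, it equals $1$ with probability

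$$p=\Pr(\text{output}=1\mid\text{success}).$$

Thus, as $L\to\infty$, the mean firing rate of the memory neuron tends to $p$, and that of $Y$ tends to $\eta=2^{-\ell}p$.

The readouts have potentials $3Y+\lambda+\sigma\xi_i$, where $Y$ is taken at the previous time and the $\xi_i$ are independent. Their correlations depend continuously on the mean of $Y$. It is therefore enough to verify the finitely many strict inequalities in (b) and (c) at the limiting values $p$ and $\eta$, for small $\sigma$, and then to take $L$ large. For (c) this is (S8).

*Odd $z$.* As $\sigma\to0$ we have $\eta\to\eta_0=2^{-\ell}$. For each readout, both $(V_i-\lambda)/3-Y$ and $\nu_i-Y$ tend to zero in $L^n$. Both correlations therefore tend to

$$\frac{(1-\eta_0)^{n-1}+(-1)^n\eta_0^{n-1}}{(1-\eta_0)^{n-1}+\eta_0^{n-1}}\ \ge\ 1-2\eta_0\ >\ 1-2^{-m}.$$

*Even $z$.* Now $\eta\le e^{-3/\sigma^2}$. Given $Y$, the readouts are independent. Each centred variable has conditional mean $w(Y-\eta)$, where $|w|\le3$. So the numerator of Eq. (3) has modulus at most $3^n\eta$.

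For the potentials, the denominator is at least $\sigma^n$. For the firing rates, their common mean satisfies $\Phi(-2/\sigma)\le\bar\nu\le1/2$ when $\sigma$ is small. The denominator is then at least

$$\bar\nu(1-\bar\nu)^n\ge2^{-n}\Phi(-2/\sigma)=e^{-(2+o(1))/\sigma^2}.$$

Both correlations tend to zero, which proves (b). ∎

*Proof of Corollary 4.* On words of length $m^2$, the machine that decides $\mathcal L$ uses $O(m)$ cells and at most $2^{cm}$ steps, for some integer $c$. Let a trial now consist of exactly $2^{cm}$ consecutive trials of SubSec. (S2.2), all of which must succeed.

In each of them the controller treats $r_{2^{k-1}}$ as the $k$th digit of the stimulus. It retains the one bit that the input head requires, and simulates one step of the deciding machine. If the simulation halts or exceeds its space bound, the remaining trials are still carried out. The output is $1$ if the simulation has accepted, and $0$ otherwise.

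Given success, the $2^{cm}$ guesses are independent, and each differs from $r^*$ with probability at most $e^{-(4-o(1))/\sigma^2}$. So (S8) holds with membership in $\mathcal L$ in place of parity. The rest of the proof is unchanged. ∎

## S3 Logistic Noise and Fast Relaxation

*Proof of Proposition 5.* (a) Put $w=e^{\lambda/\sigma}$. Then

$$P_{xy}=\prod_i\frac{(q_{i,x}w)^{y_i}}{1+q_{i,x}w}$$

for positive constants $q_{i,x}$. Multiplying every $Z_r$ by $\prod_{i,x}(1+q_{i,x}w)$ gives polynomials in $w$ of degree at most $NS$. A mean firing rate is therefore constant, or takes each value in $[0,1]$ at most $NS$ times. Its total variation is at most $NS$.

For the example, take $\theta_i=2^{-i}$, $J_{ij}=-2^{-j}$ for $j<i$, and all the other weights zero. At $\lambda=(z+\frac12)2^{-N}$, with $0\le z<2^N$, the noise-free network reaches the binary expansion of $z$ within $N$ steps from any state. No potential equals its threshold. For weak noise the last neuron thus makes $2^N-1$ switches.

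(b) Differentiating $F=FP$ gives $F'=\sum_{k\ge0}FP'P^k$. The vector $FP'$ has zero sum, and $P^\tau$ contracts the $\ell^1$ norm of such vectors by a factor $1/2$. Hence

$$\|F'\|_1\le2\tau\sum_x\|P'_{x\,\cdot}\|_1.$$

Each row of $P$ is a product of $N$ Bernoulli laws whose parameters are monotone in $\lambda$, so $\int\|P'_{x\,\cdot}\|_1\,d\lambda\le2N$. Summing over $x$ gives the result. ∎
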